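\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\boldsymbol{F}}
\allowdisplaybreaks

\begin{document}
\title{Nested Thresholds and the Number of Vertices of the Optimal Delay-Power Tradeoff Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buffer-aware rate adaptation trades queueing delay for transmit power. For convex power functions, the optimal tradeoff curve is known to be piecewise linear and to be attained by threshold-based strategies. In this paper, we study how these strategies are related and how many vertices the curve has. For convex power and finite-state Markov arrivals and fading, the curve is traced by one chain of strategies whose thresholds only increase, so its size is at most linear in the buffer size $Q$. We then consider a static channel with bounded i.i.d.\ batch arrivals that are zero with positive probability. For almost every strictly convex power function, we determine the number of vertices up to an additive constant. It is $\kappa Q+O(1)$, plus a multiple of $\ln Q$ when the arrival rate is an integer, with explicit coefficients that depend only on the arrival distribution. In the same model, for every strictly convex power function, the whole curve is computed with a number of arithmetic operations linear in $Q$. This order is optimal, and the earlier estimate was quartic. Finally, if convexity is weakened to increasing power per packet, the number of vertices can be exponential in the number of states of a Markov channel.
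\end{abstract}

\section{Introduction}
A transmitter with adaptive rate can save power by spreading a burst of data over several timeslots, and it pays for the saving in delay. The best compromises form the optimal delay-power tradeoff curve. A device whose power budget changes needs the strategies along the whole curve. It is therefore natural to ask how many there are, how they are related, and how fast they can be found.

The tradeoff was studied through dynamic programming by Collins and Cruz \cite{collins} and by Berry and Gallager \cite{berry}. Monotone optimal policies were derived from supermodularity in \cite{djonin} and from discrete convexity in \cite{ding}. Chen and Chen \cite{source} considered Bernoulli arrivals of $A$ packets, a buffer of size $Q$ and a static channel. Their main conclusion, whose proof is omitted there, is that the curve is piecewise linear and is attained by threshold-based strategies that randomize in at most one state. Chen, Chen, Lee and Shroff gave a proof for convex power \cite{journal} and extended it to i.i.d.\ arrivals \cite{iid}. Zhao \emph{et al.}\ treated Markov arrivals and i.i.d.\ fading \cite{zhao}. Recently, Luo and Pappas described the piecewise linear Pareto fronts of general average-cost decision processes \cite{luo}.

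These structural results describe the curve one segment at a time. The closest result on its size is the estimate in \cite{journal,iid} that tracing it takes at most $AK$ iterations and $O(A^2K^4)$ operations, where $K=Q+A$. That estimate takes the thresholds to move in a fixed direction, and \cite{journal} also assumes that a vertex is rarely attained by several strategies. We know of no lower bound or asymptotic formula for the number $N$ of vertices.

In this paper we strengthen the theorem of \cite{source} and its extensions as follows. The \emph{static model} has a static channel, strictly convex power, and i.i.d.\ arrivals in $\{0,\dots,A\}$, where $A\ge2$ and both $0$ and $A$ have positive probability.
\begin{itemize}
\item For convex power and Markov arrivals and fading, the curve is attained by one nested chain of threshold-based strategies (Theorem~\ref{th:chain}).
\item Our main result gives $N$ up to an additive constant in the static model, for almost every power function. For every power function of that model, $N=\Theta(Q)$ (Theorem~\ref{th:count}).
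\item Increasing power per packet, which is the hypothesis written in \cite{source}, allows exponentially many vertices over a Markov channel (Theorem~\ref{th:exp}).
\item In the static model, all vertices and their strategies are found in $O(A^4Q)$ arithmetic operations, with no assumption on ties (Theorem~\ref{th:alg}).
\end{itemize}

Several of our tools are classical. Infimal convolution of convex sequences merges their slopes, and monotone dependence on a price is comparative statics in the sense of Topkis \cite{topkis}. Theorem~\ref{th:chain} is an indexability property of the kind studied by Ni\~no-Mora \cite{nino}. Our outer iteration follows his adaptive-greedy scheme and the parametric simplex method \cite{gass}. The constants in Theorem~\ref{th:count} come from the Cram\'er--Lundberg roots of a random walk.

Section II describes the system, and Section III studies a Markov reward process for the marginal packet. Section IV proves the nesting, counts the vertices and examines the role of convexity. Section V gives the algorithm, Section VI gives examples, and Section VII concludes.

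\section{System Model}
In timeslot $n$, the channel and the traffic are described by an environment state $z[n]$, which takes $L$ values. At the start of the slot, $a[n]\in\{0,\dots,A\}$ packets arrive. Given the past, the law of $(z[n+1],a[n+1])$ depends only on $z[n]$. We write $\E_z$ for the expectation over a pair $(z',a)$ drawn from this law when $z[n]=z$. The chain $z[n]$ is irreducible, and $\lambda$ is the stationary mean of $a[n]$.

The buffer holds $q[n]$ packets before the arrival, so $t[n]=q[n]+a[n]\le K$ packets are available. Knowing the past, $z[n]$ and $t[n]$, the scheduler sends $s[n]\in\{0,\dots,M\}$ packets, possibly at random, subject to
\begin{align}
0\le q[n+1]=t[n]-s[n]\le Q.
\end{align}
We assume $M\ge A$ and $0<\lambda<M$. Sending $s$ packets in state $z$ costs power $P_z(s)$, where $P_z(0)=0$. Put $c_m(z)=P_z(m)-P_z(m-1)$. Except in Section IV-C, the power is convex, that is, $c_1(z)\le\dots\le c_M(z)$.

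Let $\bar P$ and $\bar q$ be the upper limits of the expected time averages of the power and of $q[n]$. The average delay is $D=\bar q/\lambda$. The optimal tradeoff curve $\mathcal L$ is the set of undominated achievable pairs $(\bar P,D)$. Its number of vertices, endpoints included, is $N$.

In the \emph{static model}, $L=1$, $A\ge2$, $c_1<\dots<c_M$, and the probabilities $p_a=\Pr\{a[n]=a\}$ satisfy $p_0>0$ and $p_A>0$. We then omit $z$. The arrivals of \cite{source} are the case $p_A=\alpha=1-p_0$.

We encode thresholds as follows. A \emph{pattern} $\F$ is a family of integers $0\le\ell_1(z)\le\dots\le\ell_M(z)\le Q$. For each $z$, it \emph{marks} the $M$ positions $\ell_m(z)+m$ among $1,\dots,Q+M$. When $(t[n],z[n])=(k,z)$, its strategy sends as many packets as there are marked positions in $[1,k]$. It keeps $y(k,z)$ packets, the number of unmarked positions in $[1,k]$. This strategy is feasible and $y$ is nondecreasing in $k$. It sends at least $m$ packets exactly when $k$ exceeds the threshold
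\begin{align}
k_{m-1}(z)=\ell_m(z)+m-1.
\end{align}

We identify $\F$ with the set of \emph{cells} $(q,m,z)$ with $1\le q\le\ell_m(z)$. A cell outside $\F$ is \emph{addable} if adding it gives a pattern. Adding $(q,m,z)$ raises one threshold by one. It changes the rate only in the \emph{switching state} $(q+m-1,z)$, from $m$ to $m-1$.

\section{Markov Reward Process}
Let $\eta$ be the price of holding one packet for one slot. Given a pattern $\F$ and numbers $w(q,z)$, $1\le q\le Q$, form for each $z$ a list $u(1,z),\dots,u(Q+M,z)$. Its marked positions hold $c_1(z),\dots,c_M(z)$ in order, and its other positions hold $w(1,z),\dots,w(Q,z)$ in order. Consider the linear system
\begin{align}
w(q,z)=\eta+\E_z\,u(q+a,z').\label{eq:lin}
\end{align}
We call $\F$ \emph{sorted at $\eta$} if (\ref{eq:lin}) has a solution whose lists are all nondecreasing.

\begin{lemma}\label{lem:eval}
Suppose that (\ref{eq:lin}) has a solution for some $\eta>0$.

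1) For every real $\eta$ it has a unique solution $w=\eta T+\rho\cdot c$. Here $T(q,z)\ge1$, $\rho(q,z)$ is a probability vector on the pairs $(m,z')$, and neither depends on $\eta$ or on the powers.

2) The strategy $\F$ has a single closed class, and
\begin{align}
\bar P_{\F}+\eta\bar q_{\F}=g:=\E\sum_{k=1}^{a}u(k,z'),\label{eq:g}
\end{align}
where $\E$ averages $\E_z$ over the stationary law of $z$.

3) If $\F$ is sorted at $\eta>0$, then every strategy satisfies $\bar P+\eta\bar q\ge g$ from every initial state.
\end{lemma}

\begin{IEEEproof}
1) Define a stopped Markov chain as follows. From $(q,z)$, draw $(z',a)$. If $q+a$ is the $m$th marked position for $z'$, stop and pay $c_m(z')$. Otherwise move to $(y(q+a,z'),z')$. Then (\ref{eq:lin}) is the equation for the total cost when each step costs $\eta$. If some closed class never stopped, averaging (\ref{eq:lin}) over its stationary law would give $\eta=0$. So the chain stops almost surely. The claim follows, with $T$ the mean number of steps and $\rho$ the law of the stopping pair.

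2) Run two copies of the queue under $\F$ with the same environment and arrivals, from buffer contents $q-1$ and $q$. The larger one follows the stopped chain, and the copies become equal when that chain stops. Hence all initial contents coalesce. Since $z[n]$ is irreducible, there is a single closed class.

By irreducibility and the definition of $g$, the Poisson equation $\psi(z)+g=\E_z[\psi(z')+\sum_{k\le a}u(k,z')]$ has a solution. Put
\begin{align*}
W(q,z)&=\psi(z)+\textstyle\sum_{i\le q}w(i,z),\\
h(k,z)&=\psi(z)+\textstyle\sum_{i\le k}u(i,z).
\end{align*}
Summing (\ref{eq:lin}) gives, for $0\le q\le Q$,
\begin{align}
W(q,z)+g=\eta q+\E_z\,h(q+a,z').\label{eq:bell}
\end{align}
Define the \emph{slack} of a feasible action $s$ in state $(k,z)$ as
\begin{align}
P_z(s)+W(k-s,z)-h(k,z).\label{eq:slack}
\end{align}
By (\ref{eq:bell}), under any strategy the mean of $P_{z[n]}(s[n])+\eta q[n+1]$ equals $g$, plus the mean slack, plus the mean of $h(t[n],z[n])-h(t[n+1],z[n+1])$. The last term telescopes. The actions of $\F$ have zero slack by construction, which proves (\ref{eq:g}).

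3) The slack is a sum of $k$ entries of the list minus the sum of its first $k$ entries. It is nonnegative when the list is nondecreasing.
\end{IEEEproof}

To find sorted patterns, let $u_w(k,z)$ be the $k$th smallest of the $Q+M$ numbers $w(\cdot,z)$ and $c_1(z),\dots,c_M(z)$. Put $\Phi w(q,z)=\E_z\,u_w(q+a,z')$. The map $\Phi$ is continuous and order preserving, and $\Phi w$ is nondecreasing in $q$. Let $c_{\min}=\min_zc_1(z)$.

\begin{lemma}\label{lem:fix}
For each $\eta>0$, the equation $w=\eta+\Phi w$ has a unique solution $w_\eta$. Every entry of $w_\eta$ is continuous and strictly increasing in $\eta$, and is at least $c_{\min}+\eta$. A pattern is sorted at $\eta$ if and only if it contains all cells with $w_\eta(q,z)<c_m(z)$ and no cell with $w_\eta(q,z)>c_m(z)$.
\end{lemma}

\begin{IEEEproof}
Let $\phi$ solve $\phi(z)=\E_z[a-\lambda+\phi(z')]$. For all integers $q$ put
\begin{align*}
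v(q,z)=C+\eta\,\frac{q+\phi(z)}{M-\lambda},
\end{align*}
with $C$ so large that $v(1-M,z)\ge c_M(z)$ for all $z$. Then $u_v(k,z)\le v(k-M,z)$, which gives $\eta+\Phi v\le v$. The iterates of $\eta+\Phi$ from the constant $c_{\min}$ therefore increase and stay below $v$. Their limit is a solution and is at least $c_{\min}+\eta$.

Next let $w$ be any solution and let $w'\le\eta+\Phi w'$. We claim that $w'\le w$. Otherwise $\delta=\max(w'-w)$ is positive. Let $\mathcal E$ be the set where this maximum is attained, and choose $(q,z)\in\mathcal E$ with the least value of $w$. Since $u_{w'}\le u_w+\delta$, we must have $u_{w'}(k,z')=u_w(k,z')+\delta$ for each possible successor $(k,z')=(q+a,z')$. So one of the $k$ smallest entries for $w$ rises to $u_w(k,z')+\delta$ when $w$ is replaced by $w'$. That entry is some $w(i,z')=u_w(k,z')$ with $(i,z')\in\mathcal E$. Thus $w(q,z)$ is $\eta$ plus an average of values of $w$ on $\mathcal E$, contrary to its choice.

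The claim gives uniqueness. For $\eta'>\eta$ it also gives $w_\eta\le w_{\eta'}$, and then the equation gives $w_{\eta'}-w_\eta\ge\eta'-\eta$.

The solution of (\ref{eq:lin}) for a sorted pattern satisfies $w=\eta+\Phi w$, so it equals $w_\eta$. A cell $(q,m,z)$ lies in $\F$ exactly when $w(q,z)$ precedes $c_m(z)$ in the list. As $w_\eta$ is nondecreasing in $q$, the description of the sorted patterns follows.

By Lemma~\ref{lem:eval}, each pattern is sorted on a relatively closed subset of $(0,\infty)$, on which $w_\eta$ is affine. These finitely many sets cover $(0,\infty)$, so $w_\eta$ is continuous.
\end{IEEEproof}

\section{Properties of Scheduling Strategies}
\subsection{Nested Thresholds}
The \emph{index} of a cell $(q,m,z)$ is the price $\eta>0$ at which $w_\eta(q,z)=c_m(z)$, or $0$ if there is none. By Lemma~\ref{lem:fix}, a pattern is sorted at $\eta>0$ exactly when it contains all cells of index above $\eta$ and none of index below $\eta$. The index is nonincreasing in $q$ and nondecreasing in $m$.

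List the $J$ cells of positive index so that their indices satisfy $\nu_1\ge\dots\ge\nu_J$ and the first $j$ cells form a pattern $\F_j$ for every $j$. This can be done by breaking ties by increasing $q$ and then by decreasing $m$. We call $\F_0\subset\dots\subset\F_J$ a \emph{chain}, and write $Z_j=(\bar P_j,\bar q_j/\lambda)$ for the point of $\F_j$.

\begin{theorem}\label{th:chain}
For convex power, every chain has the following properties.

1) For every initial state, $\mathcal L$ is the polygonal line $Z_0Z_1\cdots Z_J$, and
\begin{align}
\bar P_{j-1}-\bar P_j=\nu_j(\bar q_j-\bar q_{j-1}).\label{eq:slope}
\end{align}
Every point of $Z_{j-1}Z_j$ is attained by randomizing between $\F_{j-1}$ and $\F_j$ in their switching state.

2) With the same initial state, environment and arrivals, the queue under $\F_j$ exceeds the queue under $\F_{j-1}$ by $0$ or $1$ in every slot. If the switching state is recurrent under $\F_{j-1}$, then $\bar q_j>\bar q_{j-1}$.
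\end{theorem}

\begin{IEEEproof}
We begin with the second part.

2) Let $y$ and $y'$ belong to $\F_{j-1}$ and $\F_j$, and let $(k^*,z^*)$ be the switching state. There $y'=y+1$, and elsewhere $y'=y$. Since $k^*$ is marked in $\F_{j-1}$, we have $y(k^*,z^*)=y(k^*-1,z^*)$. Hence $y'(k+1,z)\le y(k,z)+1$ for all $k,z$. It follows that $k\le k'\le k+1$ implies
\begin{align*}
y(k,z)\le y'(k',z)\le y(k,z)+1,
\end{align*}
and the first claim follows by induction on time. Whenever the system under $\F_{j-1}$ visits $(k^*,z^*)$, the next difference is $1$. So $\bar q_j-\bar q_{j-1}$ is at least the stationary probability of that state.

1) Put $\nu_0=\infty$ and $\nu_{J+1}=0$. The pattern $\F_j$ is sorted at every finite positive $\eta\in[\nu_{j+1},\nu_j]$, so it minimizes $\bar P+\eta\bar q$ there. Taking $\eta=\nu_j$ gives (\ref{eq:slope}).

At this price $\F_{j-1}$ and $\F_j$ have the same $w$ and $u$, so any randomization between them has zero slack. Its transition graph contains that of one of the two patterns, so it has a single closed class. Its stationary law is therefore continuous in the randomization probability, and its point covers the segment $Z_{j-1}Z_j$.

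Each point of the polygonal line minimizes $\bar P+\eta\bar q$ for some $\eta>0$, so it is undominated. Letting $\eta\to\infty$ and $\eta\to0$ shows that every strategy has $\bar q\ge\bar q_0$ and $\bar P\ge\bar P_J$. If $\bar q\ge\bar q_J$, it is no better than $Z_J$. Otherwise it is no better than the point of the line with the same $\bar q$.
\end{IEEEproof}

The $Q$ cells belonging to a pair $(m,z)$ with $c_m(z)=c_{\min}$ have index $0$. We obtain the following consequence.

\begin{corollary}\label{cor:bound}
For convex power, $N\le J+1\le(LM-1)Q+1$. For every feasible power budget, some deterministic $\F_j$ meets the budget with delay at most $1/\lambda$ above the optimum.
\end{corollary}

In the static model, $\ell_1=0$ along the chain, so $k_0=0$. Also, a pattern started from an empty buffer keeps $q[n]\le\ell_A$ and never sends more than $A$ packets. Replacing $M$ by $A$ thus changes neither $\min(\bar P+\eta\bar q)$ nor the curve. This recovers the threshold theorem of \cite{source} for convex power. From now on we take $M=A$ in the static model.

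\subsection{The Number of Vertices}
This subsection concerns the static model. For $1\le m\le A$ put
\begin{align}
f_m(x)=\frac{x^m-\E x^a}{x-1}=\sum_{i=0}^{A-1}f_{m,i}x^i.
\end{align}
The coefficients are $f_{m,i}=\Pr\{a\le i\}\ge p_0$ for $i<m$, and $f_{m,i}=-\Pr\{a>i\}<0$ for $i\ge m$. For $m<A$ they change sign once, so $f_m$ has a unique positive root $\zeta_m$. Since $f_m(0)>0$ and $f_m(1)=m-\lambda$, the number $\zeta_m-1$ has the sign of $m-\lambda$.

Put $\tau_0=\tau_A=0$, and $\tau_m=1/|\ln\zeta_m|$ for the other $m\ne\lambda$. With $r=\lfloor\lambda\rfloor$, define
\begin{align}
V(Q)=\begin{cases}
\Big(A-r-1+\dfrac{\tau_r}{\tau_r+\tau_{r+1}}\Big)Q,&\lambda\ne r,\\[2mm]
(A-r)Q+(\tau_{r-1}-\tau_{r+1})\ln Q,&\lambda=r.
\end{cases}
\end{align}
This function does not involve the powers.

\begin{theorem}\label{th:count}
In the static model, fix the arrival law and $c=(c_1,\dots,c_A)$, and let $Q\to\infty$.

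1) $J=V(Q)+O(1)$, and $Z_j\ne Z_{j-1}$ for all but $O(1)$ values of $j$.

2) $1+Q/A\le N\le V(Q)+O(1)$.

3) If $c$ lies outside a countable union of hyperplanes determined by the arrival law, then
\begin{align}
N=V(Q)+O(1).
\end{align}
\end{theorem}

For $\lambda<1$ we have $V(Q)=(A-1)Q$. So the vertex bound of Corollary~\ref{cor:bound} is sharp up to an additive constant when $L=1$ and $M=A$.

The proof must find the length of the chain, show that its switching states are rarely transient, and exclude collinear segments. Below, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the arrival law and $c$. The relation $X\asymp Y$ means $X/C\le Y\le CX$.

For $\eta>0$, the sorted list satisfies $w_\eta(q)\ge\eta+u(q)$ and $u(q+A)\ge w_\eta(q)$. Hence, whenever the arguments lie in $[1,Q]$,
\begin{align}
w_\eta(q+A)\ge w_\eta(q)+\eta,\quad w_\eta(q)\ge c_1+\eta q/A.\label{eq:growth}
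\end{align}

Now take a pattern of the chain that is sorted at $\eta\ge0$. By continuity this includes $\F_J$ at $\eta=0$. Put $e(k)=u(k+1)-u(k)\ge0$ and
\begin{align*}
G(q)=\sum_{i=0}^{A-2}e(q+i),\qquad 1\le q\le Q+1.
\end{align*}
For $1\le m<A$, let $I_m=\{\ell_m+1,\dots,\ell_{m+1}+1\}$. Consecutive sets $I_m$ share an endpoint.

\begin{lemma}\label{lem:window}
1) For $1\le m<A$ there is a function $S_m\asymp G$ with
\begin{align}
S_m(q+1)=\zeta_mS_m(q)-\eta,\quad \ell_m<q\le\ell_{m+1}.\label{eq:rec}
\end{align}
For $\ell_A<q\le Q$ we have $G(q)\le\eta/p_0$.

2) $\sum_{q\in I_m}G(q)\asymp1$ for $1\le m<A$.

3) $G(q)\le C\big(\eta+\frac1q+\frac1{Q+1-q}\big)$ for $1\le q\le Q$.
\end{lemma}

\begin{IEEEproof}
1) Put $\ell_{A+1}=Q$. If $\ell_m<q\le\ell_{m+1}$, then $w(q)=u(q+m)$, and (\ref{eq:lin}) becomes
\begin{align}
\eta=u(q+m)-\E u(q+a)=\sum_{i=0}^{A-1}f_{m,i}\,e(q+i).\label{eq:flux}
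\end{align}
For $m=A$ this gives $\eta\ge p_0G(q)$. For $m<A$ put
\begin{align*}
b_i=\zeta_m^{-i-1}\sum_{j=0}^{i}f_{m,j}\zeta_m^j.
\end{align*}
The terms $f_{m,j}\zeta_m^j$ are first positive and then negative, and their total is zero. So $b_0,\dots,b_{A-2}>0$ and $b_{-1}=b_{A-1}=0$. Let $S_m(q)=\sum_{i=0}^{A-2}b_ie(q+i)$. Since $f_{m,i}=\zeta_mb_i-b_{i-1}$, equation (\ref{eq:flux}) is (\ref{eq:rec}).

2) The sum contains every increment between the positions of $c_m$ and $c_{m+1}$. It contains only increments between the positions of $c_1$ and $c_A$, each at most $A-1$ times. So it lies between $c_{m+1}-c_m$ and $(A-1)(c_A-c_1)$.

3) By part 1 we may assume $\ell_m<q\le\ell_{m+1}$ with $m<A$.

If $m\le\lambda$, then $S_i$ is nonincreasing on $I_i$ for each $i\le m$. Passing through fewer than $A$ shared endpoints gives $G(q)\le CG(q')$ for all $q'\le q$. Summing over $q'$ and using part 2 gives $G(q)\le C/q$.

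If $m>\lambda$, iterate (\ref{eq:rec}) backwards. For $i\ge m$ and $j\le j'$ in $I_i$, this gives $S_i(j)\le S_i(j')+\eta/(\zeta_i-1)$. Hence $G(q)\le C(G(q')+\eta)$ for $q\le q'\le\ell_A+1$. If $\ell_A<Q$, take $q'=\ell_A+1$ and use part 1. If $\ell_A=Q$, average over $q'$ and use part 2.
\end{IEEEproof}

With batch arrivals, many queue lengths can be unreachable for reasons of divisibility. The next lemma shows that this rarely affects a switching state.

\begin{lemma}\label{lem:rec}
There is a constant $R$, independent of $Q$, with the following property. If step $j$ adds the cell $(q,m)$, and either $m=A$ or $R\le q\le Q-R$, then $k^*=q+m-1$ is recurrent under $\F_{j-1}$.
\end{lemma}

\begin{IEEEproof}
Call a slot \emph{empty} if $a=0$ and \emph{full} if $a=A$. Since $\ell_1=0$, a run of empty slots leads from any state to $t=0$. So every state reachable from $0$ is recurrent. From $0$, a run of full slots raises $t$ by between $1$ and $A$ per slot until it equals $\ell_A+A$. This is $k^*$ if $m=A$. In any case the run visits a state $k^*+x$ with $-A\le x<0$.

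Now let $2\le m<A$ and $R\le q\le Q-R$. At $\eta=\nu_j$ we have $w_\eta(q)=c_m$, so $\eta\le C/R$ by (\ref{eq:growth}). For $R\ge6A^2$, Lemma~\ref{lem:window} gives $e(k)\le G(k)\le C/R$ whenever $|k-k^*|\le2A^2$. Since $u(k^*)=c_m$ and the $c_i$ are distinct, for large $R$ no other position in this range is marked. Thus in state $k^*+x$ the rate is $m-1$ for $-2A^2\le x<0$, and $m$ for $0\le x\le2A^2$.

Put $d_-=\gcd(m-1,A)$ and $d_+=\gcd(m,A)$. These numbers are coprime. We describe two moves of the offset $x$.

If $-A\le x<0$, choose integers $0\le i<A$ and $i'\ge1$ with
\begin{align*}
i'(A-m+1)-i(m-1)=d_-.
\end{align*}
Take $i$ empty slots and then $i'$ full slots. Because $d_-\le A-m+1$, the offset stays in $[-2A^2,0)$ before the last slot. It ends at $x+d_-$.

If $0\le x<A$, choose $0\le i'<A$ and $i\ge1$ with $im-i'(A-m)=d_+$. Take $i'$ full slots and then $i$ empty slots. Because $d_+\le m$, the offset stays in $[0,2A^2]$ before the last slot. It ends at $x-d_+$.

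Repeating these moves brings the offset into $\{-d_+,\dots,d_--1\}$. On that set they act as addition of $d_-$ modulo $d_-+d_+$. By coprimality they visit every element, including $0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
1) Lemma~\ref{lem:rec} and Theorem~\ref{th:chain} show that at most $2RA$ steps have $Z_j=Z_{j-1}$.

To find $J$, apply Lemma~\ref{lem:window} to $\F_J$ at $\eta=0$. If $\ell_A<Q$, then $G(\ell_A+1)=0$. By (\ref{eq:rec}), $G$ would vanish on $I_{A-1}$, contrary to part 2 of that lemma. So $\ell_A=Q$. Put $\Delta_m=\ell_{m+1}-\ell_m$ for $1\le m<A$, and $\Delta_0=\Delta_A=0$. Then
\begin{align}
\sum_m\Delta_m=Q,\qquad J=\sum_{m=1}^A\ell_m=\sum_m(A-m)\Delta_m.\label{eq:J}
\end{align}

On $I_m$, the sequence $S_m$ is geometric with ratio $\zeta_m$, and its sum is $\asymp1$. Put $\xi_m=-\ln G(\ell_m+1)$ for $1\le m\le A$. A geometric sum with fixed ratio other than $1$ is comparable to its largest term. Therefore, for $1\le m<A$,
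\begin{align*}
m<\lambda:&\quad \xi_m=O(1),\quad \Delta_m=\tau_m\xi_{m+1}+O(1);\\
m>\lambda:&\quad \xi_{m+1}=O(1),\quad \Delta_m=\tau_m\xi_m+O(1);\\
m=\lambda:&\quad \xi_m,\ \xi_{m+1}=\ln(\Delta_m+1)+O(1).
\end{align*}
The formulas for $\Delta_m$ hold trivially for $m=0$ and $m=A$.

If $r<\lambda<r+1$, only $\xi_{r+1}$ can be unbounded. So $\Delta_r=\tau_r\xi_{r+1}+O(1)$, $\Delta_{r+1}=\tau_{r+1}\xi_{r+1}+O(1)$, and the other $\Delta_m$ are bounded. By (\ref{eq:J}), $\xi_{r+1}=Q/(\tau_r+\tau_{r+1})+O(1)$, and
\begin{align*}
J=(A-r-1)Q+\Delta_r+O(1)=V(Q)+O(1).
\end{align*}

If $\lambda=r$, then $\Delta_{r\pm1}=\tau_{r\pm1}\ln(\Delta_r+1)+O(1)$, and $\Delta_m$ is bounded for $|m-r|\ge2$. So $\Delta_r=Q-O(\ln Q)$ and $\ln(\Delta_r+1)=\ln Q+O(1)$. Hence
\begin{align*}
J=(A-r)Q+\Delta_{r-1}-\Delta_{r+1}+O(1)=V(Q)+O(1).
\end{align*}

2) By (\ref{eq:slope}), $N-1$ is the number of distinct values $\nu_j$ among the steps with $Z_j\ne Z_{j-1}$. This gives the upper bound. All $Q$ cells $(q,A)$ lie in $\F_J$, and by Lemma~\ref{lem:rec} each gives such a step. By (\ref{eq:growth}), at most $A$ of them share an index. This gives the lower bound.

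3) By the preceding parts, it suffices to show that the positive indices are distinct outside countably many hyperplanes.

Suppose that $w_\eta(q)=c_m$ and $w_\eta(q')=c_{m'}$ with $\eta>0$ and $m\ne m'$. Apply Lemma~\ref{lem:eval} to a pattern sorted at $\eta$, and eliminate $\eta$. This gives
\begin{align*}
T(q')\big(c_m-\rho(q)\cdot c\big)-T(q)\big(c_{m'}-\rho(q')\cdot c\big)=0.
\end{align*}
The coefficient of $c_m$ is $T(q')(1-\rho_m(q))+T(q)\rho_m(q')$. It is positive, since $\rho_m(q)=1$ would imply $w_\eta(q)>c_m$. So $c$ lies in a proper hyperplane determined by the arrival law, $Q$, the pattern and the two cells. We exclude these countably many hyperplanes.

Suppose next that two cells with the same $m$ have index $\eta>0$. Then $w_\eta(q)=w_\eta(q+1)=c_m$ for some $q$. Let $q_0\le q$ be least with $w_\eta(q_0)=w_\eta(q_0+1)$. Subtracting the two equations (\ref{eq:lin}) and using $p_0>0$ gives
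\begin{align*}
u(q_0)=u(q_0+1)\le w_\eta(q_0)-\eta<c_m.
\end{align*}
These two equal entries are not both marked, because the $c_i$ are distinct. They are not both unmarked, by the choice of $q_0$. So $w_\eta(q')=c_{m'}$ for some $q'$ and some $m'<m$, which is the case already excluded.
\end{IEEEproof}

\subsection{The Role of Convexity}
In \cite{source} it is assumed only that $P(s)/s$ increases, whereas \cite{journal,iid,zhao} assume convexity. The difference matters. Take $Q=1$, $A=2$, $M=3$, $\alpha=1/2$, and powers $1,6,10$ for $s=1,2,3$. Strategies that never send more than $A$ packets satisfy $\bar P+2\bar q\ge3$, by Lemma~\ref{lem:eval} with $M=2$ and the empty pattern. Sending $1,1,3$ packets at $t=1,2,3$ gives $\bar P=13/6$ and $\bar q=1/3$, so $\bar P+2\bar q<3$. Thus rates above $A$ can be needed.

Corollary~\ref{cor:bound} also fails under the weaker hypothesis. Exponentially many breakpoints are known for general parametric linear programs \cite{murty}. We obtain them with a buffer of one packet, using the familiar device of iterating a tent map.

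\begin{theorem}\label{th:exp}
Let $Q=1$, $M=3$ and $a[n]\equiv2$. For every $d\ge2$ there is an irreducible Markov channel with $L=2d+3$ states such that $P_z(s)/s$ is strictly increasing in $s$ for all $z$, and $N\ge2^{d-1}$.
\end{theorem}

For convex power, the same dimensions give $N\le3L$.

\begin{IEEEproof}
Let $\mu_1=9/2$, $\delta_1=1/2$, and
\begin{align*}
\delta_{j+1}=\delta_j/8,\qquad \mu_{j+1}=3+\mu_j/2-\delta_j/8.
\end{align*}
By induction, $[\mu_j-\delta_j,\mu_j+\delta_j]\subseteq[4,6]$. Every channel state has $c_1=1$. The states, with $1\le j\le d$, and their other increments are
\begin{align*}
\begin{array}{c|ccccc}
z&\mathsf R&\mathsf X&\mathsf Y&\mathsf U_j&\mathsf V_j\\\hline
c_2&4&4&6&\mu_j&\mu_j\\
c_3&4&5&4&\mu_j+\delta_j&\mu_j-\delta_j
\end{array}
\end{align*}
Since $c_2>c_1$ and $c_3\ge4>(c_1+c_2)/2$, the power per packet is strictly increasing.

From $\mathsf R$ the channel moves to $\mathsf U_d$ or $\mathsf V_d$ with equal probability. From $\mathsf U_{j+1}$ and from $\mathsf V_{j+1}$ it moves to $\mathsf Y,\mathsf U_j,\mathsf V_j$ with probabilities $\frac12,\frac14,\frac14$. From $\mathsf Y$ it moves to $\mathsf X$, and from $\mathsf X,\mathsf U_1,\mathsf V_1$ it moves to $\mathsf R$. This chain is irreducible.

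Put $W(q,z)=\psi(z)+q\,w(z)$ and $h(k,z)=\min_s[P_z(s)+W(k-s,z)]$, so that all slacks (\ref{eq:slack}) are nonnegative. The difference $h(3,z)-h(2,z)$ is
\begin{align*}
u(z)=c_2(z)+\min\{c_3(z),w(z)\}-\min\{c_2(z),w(z)\},
\end{align*}
which lies between $c_2(z)$ and $c_3(z)$. Given $w$, choose $\psi$ and $g$ from the Poisson equation so that (\ref{eq:bell}) holds for $q=0$. It then holds for $q=1$ if $w(z)=\eta+\E_zu(z')$. In that case the telescoping argument of Lemma~\ref{lem:eval} shows that $g=g(\eta)$ is the minimum of $\bar P+\eta\bar q$. It also shows that an optimal stationary strategy has zero slack on each closed class that it reaches.

We solve for $w$ when $0<\eta\le1$. In turn we get $u(\mathsf R)=4$, $u(\mathsf X)=4+\eta$ and $u(\mathsf Y)=6-2\eta$. Write $w(\mathsf U_j)=w(\mathsf V_j)=\mu_j+\delta_jx_j$, so that $x_1=2\eta-1$. If $|x_j|\le1$, then
\begin{align*}
u(\mathsf U_j)+u(\mathsf V_j)&=2\mu_j-\delta_j+\delta_j|x_j|,\\
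w(\mathsf U_{j+1})&=3+\tfrac14\big(2\mu_j-\delta_j+\delta_j|x_j|\big).
\end{align*}
Hence $x_{j+1}=2|x_j|-1$. Therefore $x_d$ alternates between $-1$ and $1$ at the prices $\eta_i=i/2^{d-1}$, $1\le i\le2^{d-1}$. Finally $w(\mathsf R)\ge4+\eta$, so in state $\mathsf R$ only emptying the buffer has zero slack.

Suppose that $g$ is affine on $[\eta_i,\eta_{i+1}]$. A deterministic stationary strategy that is optimal at the midpoint is then optimal at both ends. A closed class that it reaches contains a state with $z=\mathsf R$, and hence contains $(t,z)=(2,\mathsf U_d)$. There the only action with zero slack is $s=1$ if $x_d=-1$, and $s=2$ if $x_d=1$. This is a contradiction.

So $g$, a minimum of finitely many affine functions, has at least $2^{d-1}$ pieces. Each piece gives a different vertex of $\mathcal L$.
\end{IEEEproof}

\section{Computation of the Tradeoff Curve}
Algorithm~\ref{alg} builds a chain. It compares marginal costs instead of slopes between delay-power pairs, so transient switching states and ties need no special treatment.

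\begin{algorithm}[t]
\caption{Trace a Chain of Optimal Strategies}\label{alg}
\textbf{initialize:} $\F=\emptyset$, that is, all $\ell_m(z)=0$\\
\textbf{repeat}
\begin{enumerate}
\item Solve (\ref{eq:lin}) as an affine function of $\eta$, and read $(\bar P_{\F},\bar q_{\F})$ from (\ref{eq:g})
\item For each addable cell $(q,m,z)$, find the root $\eta$ of $w(q,z)=c_m(z)$
\item \textbf{if} no root is positive \textbf{then} stop\\
\textbf{else} add to $\F$ a cell with the largest root
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:alg}
1) For convex power, Algorithm~\ref{alg} produces a chain and its points $Z_0,\dots,Z_J$ in $J+1$ iterations.

2) In the static model it can be carried out with $O(A^4Q)$ arithmetic operations and comparisons.
\end{theorem}

\begin{IEEEproof}
1) Suppose that every cell of the current pattern has positive index, no smaller than the largest index $\nu$ outside the pattern. This holds initially.

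If $\nu>0$, the pattern is sorted at $\nu$. At that price every outside cell has $w(q,z)\ge c_m(z)$, with equality exactly when its index is $\nu$. Since $T\ge1$, all roots are at most $\nu$, with equality for the same cells. Among these cells, one with the least $q$, and then the greatest $m$, is addable. So the algorithm adds a cell of index $\nu$, and the supposition is preserved.

If $\nu=0$, the pattern is sorted at all small positive prices. Then no root is positive and the algorithm stops.

2) As $J\le(A-1)Q$, it suffices to spend $O(A^3)$ operations per iteration. Put
\begin{align*}
\boldsymbol x_q=[u(q),\dots,u(q+A-1),\eta]^T.
\end{align*}
For $1\le m<A$ and $\ell_m<q\le\ell_{m+1}$, equation (\ref{eq:lin}) reads
\begin{align*}
p_Au(q+A)=u(q+m)-\eta-\sum_{a<A}p_au(q+a).
\end{align*}
Write this as $\boldsymbol x_{q+1}=\boldsymbol C_m\boldsymbol x_q$. The matrix $\boldsymbol C_m$ is invertible because $p_0>0$, and any two of these matrices differ in one row only. For $q>\ell_A$, equation (\ref{eq:lin}) reads
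\begin{align}
(1-p_A)u(q+A)=\eta+\sum_{a<A}p_au(q+a).\label{eq:top}
\end{align}

We store the matrices $\boldsymbol X_1=\boldsymbol I$ and
\begin{align*}
\boldsymbol X_{m+1}=\boldsymbol C_m^{\,\ell_{m+1}-\ell_m}\boldsymbol X_m,\qquad 1\le m<A,
\end{align*}
so that $\boldsymbol x_{\ell_m+1}=\boldsymbol X_m\boldsymbol x_1$. Initially all of them equal $\boldsymbol I$. The conditions $u(\ell_m+m)=c_m$ become
\begin{align}
(\boldsymbol X_m\boldsymbol x_1)_m=c_m,\qquad 1\le m\le A.\label{eq:small}
\end{align}
Through the recursions above, the solutions of (\ref{eq:small}) correspond one to one with those of (\ref{eq:lin}). So (\ref{eq:small}) is a nonsingular system for $u(1),\dots,u(A)$. Gaussian elimination gives these values as affine functions of $\eta$ in $O(A^3)$ operations, and they determine (\ref{eq:g}).

For an addable cell $(\ell_m+1,m)$ with $m<A$, the value $w(\ell_m+1)$ is entry $m+1$ of $\boldsymbol X_m\boldsymbol x_1$. For $m=A$ it follows from $\boldsymbol X_A\boldsymbol x_1$ and (\ref{eq:top}). No other entry of $w$ is needed.

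When $\ell_m$ increases, where necessarily $m\ge2$, the matrix $\boldsymbol X_m$ becomes $\boldsymbol C_{m-1}\boldsymbol X_m$. Each $\boldsymbol X_i$ with $i>m$ is multiplied on the right by
\begin{align*}
(\boldsymbol C_m\boldsymbol X_m)^{-1}\boldsymbol C_{m-1}\boldsymbol X_m,
\end{align*}
formed with the old $\boldsymbol X_m$. This factor is the identity plus a matrix of rank one. Computing it takes $O(A^3)$ operations, and applying it takes $O(A^2)$ for each $i$.
\end{IEEEproof}

Since the curve has more than $Q/A$ vertices, the order in $Q$ is optimal for fixed $A$. The bound counts exact arithmetic operations and is not a bound on bit complexity.

\section{Numerical Results}
We illustrate the theorems with values obtained directly from the formulas. Take Bernoulli arrivals with $A=M=3$ and $\alpha=1/2$, and let $Q=2$ and $P(s)=s^2$. Table~\ref{tab} shows the run of Algorithm~\ref{alg}. In the last row no root is positive, so the curve has four vertices.

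\begin{table}[t]
\centering
\caption{The Chain for $A=3$, $Q=2$, $\alpha=1/2$}\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{ccccccc}
\hline
$j$&$(k_1,k_2)$&$w(1)$&$w(2)$&$\nu_j$&$\bar P$&$D$\\\hline
0&$(1,2)$&$2\eta+1$&$2\eta+3$&--&$9/2$&$0$\\
1&$(1,3)$&$\eta+3$&$2\eta+3$&$2$&$7/2$&$1/3$\\
2&$(1,4)$&$(3\eta+5)/2$&$\eta+4$&$1$&$13/4$&$1/2$\\
3&$(2,4)$&$2\eta+7/3$&$2\eta+11/3$&$1/3$&$19/6$&$2/3$\\\hline
\end{tabular}
\end{table}

For these arrivals, $\zeta_1=(\sqrt5-1)/2=1/\zeta_2$, so $V(Q)=3Q/2$. For $\alpha=0.4$, the roots are $\zeta_1=(\sqrt7-1)/2$ and $\zeta_2=(3+\sqrt{33})/4$, so $V(Q)\approx1.8005\,Q$. For $\alpha<1/3$ we have $V(Q)=2Q$. At $\alpha=1/3$ the arrival rate is an integer, and $V(Q)=2Q-\ln Q/\ln(1+\sqrt3)$.

\section{Conclusion}
For convex power in a finite Markov environment, the optimal delay-power curve is attained by one chain of nested thresholds. In the static model, the length of this chain is determined by the arrival law up to an additive constant. The same formula counts the vertices for almost every power function, and the whole curve can be computed with a number of arithmetic operations linear in the buffer size. Without convexity, the curve over a Markov channel can be exponentially large.

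Two questions remain open. For the exceptional power functions of Theorem~\ref{th:count} we have only the bounds in its second part. For fading channels with convex power we have an upper bound but no exact count.

\begin{thebibliography}{99}
\bibitem{collins} B. E. Collins and R. L. Cruz, ``Transmission policies for time varying channels with average delay constraints,'' in \emph{Proc. Allerton Conf.}, 1999.
\bibitem{berry} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{djonin} D. V. Djonin and V. Krishnamurthy, ``MIMO transmission control in fading channels: A constrained Markov decision process formulation with monotone randomized policies,'' \emph{IEEE Trans. Signal Process.}, vol. 55, 2007.
\bibitem{ding} N. Ding, P. Sadeghi, and R. A. Kennedy, ``On monotonicity of the optimal transmission policy in cross-layer adaptive $m$-QAM modulation,'' arXiv:1508.05383, 2015.
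\bibitem{source} X. Chen and W. Chen, ``Delay-optimal buffer-aware probabilistic scheduling with adaptive transmission,'' arXiv:1509.02655, 2015.
\bibitem{journal} X. Chen, W. Chen, J. Lee, and N. B. Shroff, ``Delay-optimal buffer-aware scheduling with adaptive transmission,'' arXiv:1609.03260, 2016.
\bibitem{iid} X. Chen, W. Chen, J. Lee, and N. B. Shroff, ``Delay-optimal probabilistic scheduling with arbitrary arrival and adaptive transmission,'' arXiv:1702.08052, 2017.
\bibitem{zhao} X. Zhao, W. Chen, J. Lee, and N. B. Shroff, ``Delay-optimal and energy-efficient communications with Markovian arrivals,'' arXiv:1908.11797, 2019.
\bibitem{luo} J. Luo and N. Pappas, ``Computing the exact Pareto front in average-cost multi-objective Markov decision processes,'' arXiv:2604.02196, 2026.
\bibitem{topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol. 26, 1978.
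\bibitem{nino} J. Ni\~no-Mora, ``Multi-gear bandits, partial conservation laws, and indexability,'' \emph{Mathematics}, vol. 10, art. 2497, 2022.
\bibitem{gass} S. Gass and T. Saaty, ``The computational algorithm for the parametric objective function,'' \emph{Naval Res. Logist. Quart.}, vol. 2, 1955.
\bibitem{murty} K. G. Murty, ``Computational complexity of parametric linear programming,'' \emph{Math. Program.}, vol. 19, 1980.
\end{thebibliography}

\end{document}
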